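# Detection Boundaries for Unobserved Treatment Effect Heterogeneity in Regression Discontinuity Designs with Many Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Zhao (2026) test whether covariates account for all treatment effect heterogeneity at a regression discontinuity cutoff, and suggest index restrictions as a way to handle many covariates. We determine how much such an extension can deliver. The $d$ covariates are standard Gaussian, with $\log\log n\ll\log d\ll\log n$, and the null effect is an $L$-Lipschitz function of them. The alternatives are smooth rank-preserving perturbations of a constant effect, with irrelevant covariates and a log-Lipschitz outcome density. In every such direction, the detection boundary over all tests has order $\rho_n=L\sqrt{\log d/\log n}$. For the standard deviation of the effect in a sharp design, its worst-case value is $\rho_n/\sqrt2$. If the null effect has a single index, exhaustive search detects heterogeneity of size $n^{-1/5}$. For separation by $U$-statistics of order $d^{o(1)}$, however, the boundary stays logarithmic. It is exactly $\pi\rho_n/4$, measured by an explicit gap between latent groups of compliers, in sharp and fuzzy designs. Second-order $U$-statistics tuned to the direction attain both constants.

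## 1 Introduction

A researcher who finds that a policy affects people differently will want to know whether recorded characteristics explain the differences. Song and Zhao (2026) turn this question into a test for regression discontinuity (RD) designs. They impute treated outcomes with the conditional local average treatment effect (CLATE) $\tau(X)$ and check whether the imputed distribution jumps at the cutoff. Their test detects local alternatives of size $1/\sqrt{nh}$, where $h$ is a bandwidth.

The null hypothesis is most plausible when many covariates are recorded, but their first stage is practical for only two or three. After their Theorem 1, they propose index restrictions on $\tau$ as a remedy. This leaves two questions. How much power is lost with many covariates? How much does an index restriction recover?

This paper answers both questions for Gaussian covariates and an $L$-Lipschitz CLATE, when $d$ grows faster than any power of $\log n$ and more slowly than any power of $n$. We study the local alternatives of Assumption A3 below, in which the effect varies smoothly with a latent variable and the covariates are irrelevant. The relevant scale is
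$$\rho_n=L\sqrt{\frac{\log d}{\log n}}.$$

There are three findings. First, without an index restriction, the detection boundary over all tests has order $\rho_n$ in every direction, and we find its worst-case constant. Second, with a single index, a search over all index vectors restores a polynomial rate. Third, $U$-statistics of order $d^{o(1)}$, with arbitrary kernels, cannot achieve this gain. For them the index restriction changes only the constant, which we find exactly in every direction. In a sharp design, the boundary is reached when some latent group and its complement differ in average effect by $\pi\rho_n/4$.

The mechanism is that a small, rapidly oscillating CLATE can imitate latent heterogeneity. We construct null models that reproduce the alternative's distribution of outcome, treatment and running variable exactly. In the index case, the covariates also have exactly Gaussian moments up to a high degree, conditional on those variables. An inequality of Bohr–Favard type shows that this construction is asymptotically optimal.

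The closest work in technique is Damian et al. (2024). They show that the first nonvanishing conditional Hermite moment governs the difficulty of a Gaussian single-index model, and that smooth links can push this moment to any degree. Our problem also requires the largest size of such a link for a given slope, and the set of latent effect distributions it can imitate. Lemmas 1–3 supply both.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results, Section 5 evaluates them in an example, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Literature

Tests of a common treatment effect go back at least to Heckman et al. (1997); see also Ding et al. (2016). Hsu et al. (2023) test for unobserved heterogeneity with an instrument, and Song and Zhao (2026) treat RD designs. Both keep $d$ fixed, so our results do not conflict with their theorems. The December 2026 revision of the latter paper enlarges the null to a conditional location shift. Our lower bounds apply to that larger null as well.

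Bertanha and Moreira (2020) give impossibility results for RD inference, and Shah and Peters (2020) hide dependence in the fine structure of a conditioning variable. Our obstruction is quantitative and persists under a fixed Lipschitz bound on $\tau$. We use the mixture method of Ingster and Suslina (2003). The link between sample sizes $d^k$ and polynomials of degree $k$ appears in Ghorbani et al. (2021). Kong and Valiant (2018) use $U$-statistics to estimate explained variance in high dimensions.

Hiding a direction by matching Gaussian moments is due to Diakonikolas et al. (2017). Its duality with polynomial approximation is developed by Diakonikolas et al. (2021). Index models are studied further by Damian et al. (2024), whose idea of building a link through its level sets we follow, and by Diakonikolas et al. (2025). Song et al. (2021) use periodic links as hard instances. The steps from moment matching to bounds for $U$-statistics and for statistical queries are standard (Kunisky, 2024; Feldman et al., 2017). Such bounds do not cover every polynomial-time procedure; see Jia and Vijayaraghavan (2026).

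In approximation theory, the order $k^{-1/2}$ in Lemma 3 goes back to Freud (1977). Our constant comes from Hörmander (1954), through a scaling limit in the spirit of Ganzburg (2008). Periodic analogues are in Korneichuk (1991). The first step of Lemma 1 is a version of the extended convex order of Beiglböck and Juillet (2016).

## 3 Testing Framework

### 3.1 Model

We observe $n$ independent copies of $(Y,D,X,R)$ from the model of Song and Zhao (2026):
$$Y=g(D,R,X,\epsilon),\qquad D=\mathbf 1\{\eta\le p(X,R)\},\qquad(\eta,\epsilon)\perp R\mid X.$$
Here $\eta$ is normalized to be uniform on $[0,1]$ given $X$, and $\Delta_p(x)=p(x,0^+)-p(x,0^-)>0$. The potential outcomes at the cutoff are $Y_j=g(j,0,X,\epsilon)$. The compliers form the event $\mathcal C=\{p(X,0^-)<\eta\le p(X,0^+)\}$.

**Assumption A1 (Design)** $X\sim N(0,I_d)$ and $R\sim\mathrm{Unif}[-1,1]$ are independent. The dimension $d=d_n$ satisfies $\log d/\log n\to0$ and $\log d/\log\log n\to\infty$.

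**Assumption A2 (Regularity)** With $M=\log n$, we have $\mathbb E[Y_j^2\mid X]\le M$ and $|g(j,r,x,\epsilon)-g(j,0,x,\epsilon)|\le M|r|$. For $\pm r>0$, we have $|p(x,r)-p(x,0^\pm)|\le M|r|$.

An example of A1 is $d=\lfloor\exp\sqrt{\log n}\rfloor$. The slow growth of $M$ lets A2 accommodate any fixed regularity constants. Neither assumption imposes smoothness in $x$ on the untreated outcome or on compliance.

### 3.2 Hypothesis of interest

Fix $L>0$. Let $\mathcal N$ be the set of models that satisfy A1–A2 and
$$\mathbb H_0:\quad Y_1-Y_0=\tau(X)\ \text{ for some $L$-Lipschitz }\tau:\mathbb R^d\to\mathbb R.$$
Let $\mathcal N_{\rm ind}\subset\mathcal N$ consist of those with $\tau(x)=G(\theta'x)$ for some unit vector $\theta$ and some $L$-Lipschitz link $G$.

**Assumption A3 (Local alternatives)** Under $P_n$, the propensity score depends only on the sign of $R$. The compliance type and a scalar $\nu$ of finite variance have a fixed joint law and are independent of $(X,R)$. The outcome is
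$$Y=\nu+D\{\tau_0+\delta_n\lambda(\nu)\},\qquad 0<\delta_n\to0.$$
Compliers have probability $p_c\in(0,1]$. Among them, $\nu$ has a positive density $q$ on $\mathbb R$ with $\log q$ Lipschitz. The function $\lambda\not\equiv0$ is bounded, has two bounded derivatives, and satisfies $\int\lambda q=0$.

We call the fixed ingredients of A3 the *direction*. Logistic and Laplace densities are allowed, but the Gaussian density is not. For large $n$, $P_n$ satisfies the rank and support conditions of Song and Zhao (2026), so the heterogeneity is identified.

We use three measures of its size. The first is $\sigma=(\mathbb E[\mathbf 1_{\mathcal C}\lambda(\nu)^2])^{1/2}$. In a sharp design, $\delta_n\sigma$ is the standard deviation of the effect.

For the other two, call an event $A=\mathcal C\cap\{\nu\in S\}$ of positive probability a *latent group*. A *profile* is one of the functions $t(u)=2u-1$ and $t(u)=\Phi^{-1}(u)$ on $(0,1)$, where $\Phi$ is the standard normal CDF. Put $I(s)=\int_{1-s}^1t(u)\,du$, so that $I(s)=I(1-s)$, and define
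$$a_t=\sup_{A,B}\frac{\mathbb E[\lambda(\nu)\mid A]-\mathbb E[\lambda(\nu)\mid B]}{I(\mathbb P(A))/\mathbb P(A)+I(\mathbb P(B))/\mathbb P(B)}.$$
The supremum runs over latent groups, with $0/0=0$. It is positive. It is finite because $I$ is concave and $|\mathbb E[\lambda\mathbf 1_A]|\le\|\lambda\|_\infty\min\{\mathbb P(A),1-\mathbb P(A)\}$.

Write $a_G$ for the Gaussian profile. For the uniform profile,
$$a_U=\sup_{A,B}\frac{\mathbb E[\lambda(\nu)\mid A]-\mathbb E[\lambda(\nu)\mid B]}{2-\mathbb P(A)-\mathbb P(B)}.$$
In a sharp design this reduces to $\sup_A\{\mathbb E[\lambda\mid A]-\mathbb E[\lambda\mid A^c]\}$.

### 3.3 Test Statistics

A *$U$-statistic of order $m$* is any sum of $P_n$-square-integrable functions, each depending on at most $m$ observations. A statistic $T$ *separates* $P_n$ from a null class if
$$\mathbb E_{P_n}T-\sup_Q\mathbb E_QT$$
is positive and of larger order than the standard deviation of $T$ under $P_n$ and, uniformly, under every null $Q$. By Chebyshev's inequality, a threshold test then has size tending to zero and power tending to one.

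For Lipschitz functions $\omega_0,\omega_1$ and $\zeta=\omega_D(Y)$, the jump of $\mathbb E[\zeta\mid X,R]$ at the cutoff is
$$\phi_\zeta(X)=\mathbb E[\mathbf 1_{\mathcal C}\{\omega_1(Y_1)-\omega_0(Y_0)\}\mid X].$$
Its sample counterpart is $\zeta^h=2h^{-1}\mathrm{sgn}(R)\mathbf 1\{|R|\le h\}\zeta$.

Fix $\varepsilon\in(0,1)$. Choose a score $\chi$, a set of functions $\mathcal F$ and a level $\rho_n^*$ as follows.

- For $\mathcal N$, take $\chi=\lambda/\sigma$, $\mathcal F=\{\chi,\chi^2\}$ and $\rho_n^*=\rho_n/\sqrt2$.
- For $\mathcal N_{\rm ind}$, take Lipschitz functions $\chi_\pm:\mathbb R\to[0,1]$, put $u_\pm=\mathbb E[\mathbf 1_{\mathcal C}\chi_\pm(\nu)]$, and set
$$\chi=\frac{\chi_+/u_+-\chi_-/u_-}{2-u_+-u_-},\qquad\mathcal F=\{\chi_+,\chi_-\},\qquad\rho_n^*=\frac{\pi\rho_n}4.$$
By approximating the indicators of nearly optimal latent groups, we can arrange that $\mathbb E[\mathbf 1_{\mathcal C}\lambda(\nu)\chi(\nu)]\ge(1-\varepsilon/16)a_U$.

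Let $H$ be a primitive of $\chi$, and let $\zeta_*=H(Y-D\tau_0)$. Let $\mathcal Z$ consist of $Y-D\tau_0$ and the variables $-(1-D)f(Y)$ for $f\in\mathcal F$. Under $P_n$, each $\phi_\zeta$ with $\zeta\in\mathcal Z$ is a constant $u_\zeta$ that does not depend on $n$.

Let $\Pi_k$ denote both the Gaussian $L_2$ projection onto polynomials of degree at most $k$ and its kernel. Our statistic is
$$T_n=\frac1n\sum_i\zeta^h_{*i}-\Big(1+\frac{3\varepsilon}4\Big)\rho_n^*-\frac{K_n}{n(n-1)}\sum_{\zeta\in\mathcal Z}\sum_{i\ne j}(\zeta_i^h-u_\zeta)(\zeta_j^h-u_\zeta)\Pi_k(X_i,X_j),$$
where
$$k=\lfloor(2-\varepsilon)\log n/\log d\rfloor,\qquad K_n=e^{4k}M^3,\qquad h=K_n^{-4}.$$
The first term measures the change in the complier outcome distribution. The second bounds what the high-degree part of a null CLATE can explain. The third penalizes low-degree dependence on the covariates. The kernel is a sum of at most $n^2$ Hermite products for large $n$, so $T_n$ is computable in polynomial time.

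## 4 Asymptotic Theory

Throughout, the direction, $L$ and $\varepsilon$ are fixed, and $Z\sim N(0,1)$. For $\alpha\in(0,1/4)$, let $V$ be a uniform variable on $[0,1]$ clipped to $[\alpha,1-\alpha]$. The first lemma writes the alternative as an exact mixture of models with no unobserved heterogeneity.

**Lemma 1.** *Suppose A1 and A3 hold. Let $t$ be a profile and let $\beta>a_t$. There are constants $\alpha,c_*,C$ such that the following holds for large $n$. To every measurable $v:\mathbb R^d\to[\alpha,1-\alpha]$ there corresponds a model $Q_v$ satisfying A1–A2 and*
$$Y_1-Y_0=\tau_0+\delta_n\{c_*+\beta t(v(X))\}.$$
*Its observable likelihood ratio is $dQ_v/dP_n=\ell(v(X),O)$, where $O=(Y,D,R)$. The function $\ell$ is the same for all $v$, is bounded by $C$, and is $C$-Lipschitz in its first argument. It satisfies $\mathbb E\,\ell(V,o)=1$ for every fixed $o$.*

The next two lemmas determine how large a Lipschitz link can be while remaining invisible to polynomials of degree $k$.

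**Lemma 2.** *Fix $\alpha\in(0,1/4)$. For large $k$ there is a function $v_k:\mathbb R\to[\alpha,1-\alpha]$, with Lipschitz constant at most $(1+o(1))\sqrt{2k}/\pi$, such that $v_k(Z)$ has the law of $V$ and*
$$\mathbb E[P(Z)\mid v_k(Z)]=\mathbb EP(Z)$$
*for every polynomial $P$ of degree at most $k$.*

**Lemma 3.** *Let $\phi:\mathbb R\to[0,1]$ be measurable, let $u=\mathbb E\phi(Z)$, and suppose that $\Pi_k(\phi-u)$ has Gaussian $L_2$ norm at most $e^{-2k}$. For every $L$-Lipschitz $G$,*
$$|\mathrm{Cov}(G(Z),\phi(Z))|\le\frac{\pi L}{2\sqrt{2k}}\{u(1-u)+o(1)\}$$
*as $k\to\infty$, uniformly in $\phi$ and $G$.*

### 4.1 Without an index restriction

**Theorem 1.** *Suppose A1 and A3 hold.*

*(i) If $\delta_na_G\le(1-\varepsilon)\rho_n/\sqrt2$, then every sequence of tests $\psi_n$ satisfies*
$$\mathbb E_{P_n}\psi_n\le\sup_{Q\in\mathcal N}\mathbb E_Q\psi_n+o(1).$$

*(ii) If $\delta_n\sigma\ge(1+\varepsilon)\rho_n/\sqrt2$, then $T_n$ separates $P_n$ from $\mathcal N$. The test $\mathbf 1\{T_n>0\}$ has size tending to zero and power tending to one.*

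*(iii) For every $\varepsilon$, there is a direction with a sharp design for which the conclusion of (i) holds whenever $\delta_n\sigma\le(1-\varepsilon)\rho_n/\sqrt2$.*

Part (i) covers all tests, including those designed for this one alternative. Together with (ii), it shows that the boundary has order $\rho_n$ in every direction. Part (iii) shows that the constant in (ii) cannot be lowered.

**Remark 1.** If instead $d\ge n^c$ for some $c>0$, then no sequence $\delta_n\to0$ is detectable. To see this, average the test over all but $d'$ covariates, where $\log d'\sim\max\{\delta_n\log n,\sqrt{\log n}\}$, and apply part (i).

### 4.2 With an index restriction

**Theorem 2.** *Suppose A1 and A3 hold.*

*(i) If $\delta_na_U\le(1-\varepsilon)\pi\rho_n/4$, then the following hold for large $n$.*

- *(a) For every $U$-statistic $T$ of order at most $d^{\varepsilon/4}$, some $Q\in\mathcal N_{\rm ind}$ satisfies*
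$$\mathbb E_QT\ge\mathbb E_{P_n}T-n^{-\varepsilon/5}\,\mathrm{sd}_{P_n}(T).$$
*In particular, no such statistic separates $P_n$ from $\mathcal N_{\rm ind}$.*
- *(b) For any collection of at most $\exp(d^{\varepsilon/4})$ functions $f$ of one observation with $|f|\le1$, some $Q\in\mathcal N_{\rm ind}$ satisfies $|\mathbb E_Qf-\mathbb E_{P_n}f|\le n^{-1/2}$ for all of them.*

*(ii) If $\delta_na_U\ge(1+\varepsilon)\pi\rho_n/4$, then the second-order $U$-statistic $T_n$ separates $P_n$ from $\mathcal N_{\rm ind}$. The test $\mathbf 1\{T_n>0\}$ has size tending to zero and power tending to one.*

Part (a) says that no valid moment restriction of this order has a nonvanishing noncentrality parameter below the boundary. Part (b) covers procedures that choose bounded moments adaptively, for instance to estimate $\theta$, and must tolerate errors of $n^{-1/2}$ in each. One applies it to the moments requested when every answer equals its value under $P_n$.

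Song and Zhao (2026) expand their statistic in $U$-processes of bounded order and prove consistency by showing that it concentrates around a nonzero limit. Below the boundary, a test based on an exact $U$-process that concentrates in fourth mean cannot control size.

**Corollary 1.** *Under the conditions of Theorem 2(i), let $\hat U_n$ be a $U$-statistic of order at most $d^{\varepsilon/4}/2$ with values in a separable Hilbert space. Suppose that nonrandom $\Gamma_n$ and $c_n\ge0$ satisfy $\|\Gamma_n\|>2c_n$ and $\mathbb E_{P_n}\|\hat U_n-\Gamma_n\|^4=o(\|\Gamma_n\|^4)$. Then the size of $\mathbf 1\{\|\hat U_n\|>c_n\}$ over $\mathcal N_{\rm ind}$ tends to one.*

The data nevertheless contain enough information to do much better.

**Theorem 3.** *Suppose A1 and A3 hold and $\delta_n\ge n^{-1/5}$. There is a test, based on maximizing over all half-spaces in $\mathbb R^d$, whose size over $\mathcal N_{\rm ind}$ tends to zero and whose power against $P_n$ tends to one.*

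We have not optimized the exponent $1/5$.

**Remark 2.** The null models in both lower bounds depend on $R$ only through its sign. Their complier outcomes have full support, and their likelihood ratios are Lipschitz in $x$ with constant $O(\sqrt{\log n/\log d})$. In Theorem 2, the whole conditional law depends on $X$ through the same index as $\tau$. Better smoothing at the cutoff therefore cannot help, and neither can an index restriction on the other nuisance functions.

## 5 Numerical Illustration

Consider a sharp design with standard logistic $\nu$ and $\lambda(\nu)=\sqrt3\tanh(\nu/2)$. The individual effect is then uniformly distributed with standard deviation $\delta_n$. We have $\sigma=1$ and $a_U=\sqrt3$. For the Gaussian profile, $I(s)\ge4s(1-s)/\sqrt{2\pi}$ with equality at $s=1/2$, which gives $a_G=\sqrt{6\pi}/4$. The theorems yield the following asymptotic values.

| Null class | Procedures | Boundary for $\delta_n$ |
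|---|---|---|
| Lipschitz | all tests | between $0.651\rho_n$ and $0.708\rho_n$ |
| Single index | $U$-statistics of order $d^{o(1)}$ | $\pi\rho_n/(4\sqrt3)\approx0.453\rho_n$ |
| Single index | all tests | at most $n^{-1/5}$ |

## 6 Conclusion

With many Gaussian covariates and a Lipschitz CLATE, the smallest detectable latent heterogeneity in our class of alternatives has order $L\sqrt{\log d/\log n}$. An index restriction removes this barrier for exhaustive search. For $U$-statistics of order $d^{o(1)}$ it changes only the constant.

Some questions remain. Theorem 1 gives the exact constant only in the worst case over directions. Theorem 2 does not cover all polynomial-time tests. Our upper bounds use tests tuned to the direction, and serve to show that the lower bounds are sharp. Finally, fixed smoothness bounds in $x$ on the other nuisance functions would define a smaller null, whose boundary we have not determined.

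## 7 Appendix

### 7.1 Notations

Constants $C,c>0$ may depend on the direction and on other fixed parameters. They do not depend on $n$, $d$, $k$ or the null model. The standard normal density is $\gamma$, and $\hat f(\omega)=\int f(z)e^{-\mathrm i\omega z}dz$. For functions, $\|\cdot\|$ is the Gaussian $L_2$ norm, except in Section 7.4. By A1, any $k\asymp\log n/\log d$ satisfies $k\to\infty$, $k=d^{o(1)}$ and $e^k=n^{o(1)}$.

### 7.2 Preliminary results

We use the following published results.

**(P1)** (Strassen, 1965.) Suppose integrable variables $\Lambda$ and $S$ have equal means and $\mathbb E(\Lambda-x)_+\le\mathbb E(S-x)_+$ for all $x$. Then they can be coupled so that $\mathbb E[S\mid\Lambda]=\Lambda$.

**(P2)** (Hörmander, 1954.) Let $F$ be real and bounded, with Fourier spectrum disjoint from $(-1,1)$, and suppose $-a\le F''\le b$. Let $F_*$ be the $2\pi$-periodic mean-zero function whose second derivative is $b$ on one arc and $-a$ on the complementary arc. Then $\min F_*\le F\le\max F_*$. In particular,
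$$\sup F-\inf F\le\frac{\pi^2}2\frac{ab}{a+b}.$$

**(P3)** (Boucheron et al., 2013, Theorem 5.5.) A centered $K$-Lipschitz function $W$ of a standard Gaussian vector satisfies $\mathbb Ee^{sW}\le e^{s^2K^2/2}$.

**(P4)** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1.) For i.i.d. pairs $(W_i,X_i)$ with $X_i\in\mathbb R^d$,
$$\mathbb E\sup_{\theta,z}\Big|\frac1n\sum_iW_i\mathbf 1\{\theta'X_i>z\}-\mathbb E[W\mathbf 1\{\theta'X>z\}]\Big|\le C\sqrt{d\,\mathbb EW^2/n}.$$

We also need a bound on the smoothing error. Under A1–A2, for $h\le1$,
$$|\mathbb E[\zeta^h\mid X]-\phi_\zeta(X)|\le CM\sqrt h,\qquad\mathbb E[(\zeta^h)^2\mid X]\le CM^2/h,\qquad|\phi_\zeta|\le C\sqrt M.\tag{1}$$
For the first bound, move $R$ from $0^\pm$ to $r$. Each potential outcome changes by at most $M|r|$. Treatment status changes with conditional probability at most $M|r|$, which contributes at most $C\sqrt M\sqrt{M|r|}$ by Cauchy–Schwarz. The other two bounds are immediate from A2.

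### 7.3 Proof of Lemma 1

Write $\delta=\delta_n$, $b=1-a_t/\beta\in(0,1)$ and $\tilde\lambda=\lambda/(1-b)$.

*Step 1: a martingale coupling.* By the definition of $a_t$, all latent groups $A,B$ satisfy
$$\mathbb E[\tilde\lambda\mid A]-\beta\frac{I(\mathbb P(A))}{\mathbb P(A)}\le\mathbb E[\tilde\lambda\mid B]+\beta\frac{I(\mathbb P(B))}{\mathbb P(B)}.$$
Choose $c_0$ between the supremum of the left side and the infimum of the right side. Then
$$|\mathbb E[(\tilde\lambda-c_0)\mathbf 1_A]|\le\beta I(\mathbb P(A))$$
for every latent group. If $p_c=1$, this forces $c_0=0$.

Let $\Lambda=\tilde\lambda(\nu)$ on $\mathcal C$. Off $\mathcal C$, let $\Lambda$ be the constant that makes $\mathbb E\Lambda=c_0$. For $A=\{\Lambda>x\}$, either $A$ or $A^c$ is a latent group or a null event. Since $I(s)=I(1-s)$, in both cases $\mathbb E[(\Lambda-c_0)\mathbf 1_A]\le\beta I(\mathbb P(A))$. With $s_0=c_0+\beta t$ and $U$ uniform, it follows that
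$$\mathbb E(\Lambda-x)_+\le\mathbb E[(s_0(U)-x)\mathbf 1\{U>1-\mathbb P(A)\}]\le\mathbb E(s_0(U)-x)_+.$$
Apply (P1), drawing $U$ from its conditional law given $\Lambda$. This gives a coupling with $\mathbb E[s_0(U)\mid\nu,\mathcal C]=\tilde\lambda(\nu)$.

*Step 2: smoothing.* Fix a smooth probability density $w$ supported in $(1/4,3/4)$, and put $C_1=\sup|(w/s_0')'|$. Choose $\eta_0>0$ with $16C_1\eta_0\le bp_c$.

Take a finite Lipschitz partition of unity $\{e_i\}$ on $\mathbb R$ such that $\tilde\lambda$ varies by at most $\eta_0$ on each support. Hat functions composed with $\lambda$ will do. Let $V$ be $U$ clipped to $[\alpha,1-\alpha]$. Take a finite Lipschitz partition of unity $\{\tilde e_j\}$ on that interval such that $s_0$ varies by at most $\alpha$ on each support. Discard members that vanish identically, and define
$$\kappa(v,y)=bp_c+(1-b)\sum_{i,j}\frac{\mathbb E[\mathbf 1_{\mathcal C}e_i(\nu)\tilde e_j(V)]}{\mathbb E[e_i(\nu)\mid\mathcal C]\;\mathbb E\tilde e_j(V)}\,e_i(y)\tilde e_j(v).$$
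This function is bounded and Lipschitz. Summing over $i$ or over $j$ gives
$$\kappa\ge bp_c,\qquad\mathbb E\kappa(V,y)=p_c,\qquad\int\kappa(v,y)q(y)\,dy\le1.$$
Moreover,
$$\mathbb E[s_0(V)\kappa(V,y)]=bp_cc_0+(1-b)p_c\sum_ie_i(y)\frac{\mathbb E[\mathbf 1_{\mathcal C}e_i(\nu)S]}{\mathbb E[\mathbf 1_{\mathcal C}e_i(\nu)]},$$
where $S=\sum_j\tilde e_j(V)\,\mathbb E[s_0(V)\tilde e_j(V)]/\mathbb E\tilde e_j(V)$.

Since $|S-s_0(V)|\le\alpha$, we have $S\to s_0(U)$ in $L_1$ as $\alpha\to0$. Fix $\alpha$ so small that the last display is within $2\eta_0$ of $bp_cc_0+p_c\lambda(y)$ for all $y$. Now shift $s_0$ by a constant to obtain $s=c_*+\beta t$ satisfying the first relation below. The second then follows from $\int\lambda q=0$:
$$\int\mathbb E[s(V)\kappa(V,y)]q(y)\,dy=0,\qquad\sup_y|\mathbb E[s(V)\kappa(V,y)]-p_c\lambda(y)|\le4\eta_0.\tag{2}$$

*Step 3: exact matching.* Let $F_\delta$ and $q_\delta$ be the complier CDF and density of $\nu+\delta\lambda(\nu)$. If $y_\delta+\delta\lambda(y_\delta)=y$, then $F_\delta(y)=F_0(y_\delta)$ and $q_\delta(y)=q(y_\delta)/(1+\delta\lambda'(y_\delta))$. Put $f_0(v,y)=\kappa(v,y)q(y)$ and
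$$J(y)=p_c\{F_\delta(y)-F_0(y)\}+\mathbb E\int_{y-\delta s(V)}^yf_0(V,y')\,dy'.$$
Differentiating gives
$$J'(y)=p_cq_\delta(y)-\mathbb Ef_0(V,y-\delta s(V)).$$
The functions $\log q$, $\kappa$, $\lambda$ and $\lambda'$ are Lipschitz. Together with (2), this yields
$$\int J=0,\qquad|J|\le\delta(4\eta_0+C\delta)q,\qquad|J'|\le C\delta q,\qquad|J''|\le Cq\ \text{ a.e.}\tag{3}$$
Define
$$\begin{aligned}f(v,y)&=f_0(v,y)+\partial_v\Big[\frac{w(v)}{\delta s'(v)}J(y+\delta s(v))\Big]\\&=f_0(v,y)+\frac{(w/s')'(v)}\delta J(y+\delta s(v))+w(v)J'(y+\delta s(v)).\end{aligned}$$
The variable $V$ has density one on the support of $w$. The two lines therefore give, respectively,
$$\mathbb Ef(V,y)=p_cq(y),\qquad\mathbb Ef(V,y-\delta s(V))=p_cq_\delta(y).\tag{4}$$

By (3), the correction integrates to zero in $y$, so $\bar f(v):=\int f(v,y)\,dy\le1$. For small $\delta$, its absolute value is at most $(4C_1\eta_0+C\delta)q\le bp_cq/2$. Hence $cq\le f\le Cq$. Also by (3), both partial derivatives of $f$ are bounded by $Cq$.

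*Step 4: the null model.* Given $v(X)=v$, a unit is a complier with probability $\bar f(v)$, and then $Y_0$ has density $f(v,\cdot)/\bar f(v)$. Otherwise, its type and its observed outcome are drawn as for a noncomplier under $P_n$. If $p_c=1$, then $\bar f\equiv1$ by (4), so this case does not arise. For every unit, define the missing potential outcome by $Y_1-Y_0=\tau_0+\delta s(v)$.

Quantile transforms put this model in the form of Section 3.1, with $g$ free of $r$ and $p$ constant in $r$ on each side. Conditional second moments are bounded, so A2 holds for large $n$.

If the type were observed, the likelihood ratio would be
$$\frac{1-\bar f(v)}{1-p_c},\qquad\frac{f(v,Y)}{p_cq(Y)},\qquad\frac{f(v,Y-\tau_0-\delta s(v))}{p_cq_\delta(Y-\tau_0)}$$
for noncompliers, untreated compliers and treated compliers, respectively. Each is bounded and Lipschitz in $v$, and by (4) each averages to one over $V$. The function $\ell$ is the $P_n$-conditional expectation of this ratio given $O$, so it inherits these properties. ∎

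### 7.4 Proof of Lemma 2

We start from a periodic family of intervals and move their endpoints slightly so that moments match exactly. In this proof, norms and inner products are those of $L_2(dz)$. *Negligible* means $O(k^{-j})$ for every $j$.

Let $\mathcal W=\{P\gamma:\deg P\le k\}$, with real coefficients. This space is spanned by the orthonormal Hermite functions $\psi_0,\dots,\psi_k$. They satisfy $|\psi_j|\le1$, $|\hat\psi_j|=\sqrt{2\pi}|\psi_j|$, and
$$\psi_j''=(z^2-2j-1)\psi_j,\qquad\psi_j'=\sqrt{j/2}\,\psi_{j-1}-\sqrt{(j+1)/2}\,\psi_{j+1}.$$
Put $\omega_0=\sqrt{2k+4}$. For $j\le k+1$ and $|z|\ge\omega_0$, the coefficient $z^2-2j-1$ is at least one. The maximum principle then gives $|\psi_j(z)|\le e^{-(|z|-\omega_0)}$. Consequently,
$$|f(z)|+|f'(z)|+|\hat f(z)|\le Ck\|f\|e^{-(|z|-\omega_0)_+},\qquad f\in\mathcal W.\tag{5}$$

Let $\Omega=\omega_0+k^{1/4}$, $l=2\pi/\Omega$ and $z_i^\pm=(i\pm u/2)l$ for $i\in\mathbb Z$. For $w\in\mathcal W$, define $\Gamma(u,w)\in\mathcal W$ by
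$$\langle\Gamma(u,w),f\rangle=\sum_i\int_{z_i^--w(z_i^-)}^{z_i^++w(z_i^+)}f\;-\;u\int f,\qquad f\in\mathcal W.$$

*Step 1: $w=0$ is almost a root.* Poisson summation gives
$$l\sum_if(z+il)=\sum_j\hat f(j\Omega)e^{\mathrm ij\Omega z}.$$
By (5), the terms with $j\ne0$ sum to a negligible multiple of $\|f\|$. Thus $\partial_u\Gamma(u,0)$ is negligible, uniformly in $u\in[0,1]$. So is $\Gamma(u,0)$, because $\Gamma(0,0)=0$.

*Step 2: the derivative is invertible.* The operator $A_u=D_w\Gamma(u,0)$ is symmetric. By Poisson summation again,
$$\frac l2\langle A_uf,f\rangle=\frac l2\sum_{i,\pm}f(z_i^\pm)^2=\sum_j\widehat{f^2}(j\Omega)\cos(\pi ju).$$
Take $\|f\|=1$ and use $\widehat{f^2}=(2\pi)^{-1}\hat f*\hat f$. By (5), the terms with $|j|\ge2$ have a negligible sum. For $j=1$, the part of the convolution outside $[0,\Omega]$ is negligible. By Cauchy–Schwarz, the rest is at most
$$\frac1{2\pi}\int_0^\Omega|\hat f|^2\le\frac12,$$
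since $f$ is real. The same holds for $j=-1$. Hence
$$\frac l2\langle A_uf,f\rangle\ge1-|\cos\pi u|-o(1).$$
As $l\to0$, we get $\|A_u^{-1}\|\le1$ for all $u\in[\alpha,1-\alpha]$ and large $k$.

*Step 3: an exact root.* The envelope $e^{-(|z|-\omega_0)_+}$ sums to $O(k)$ over the points $z_i^\pm$. For $\|w\|\le k^{-5}$, termwise differentiation and (5) therefore give
$$\|D_w\Gamma(u,w)-A_u\|+\|\partial_u\Gamma(u,w)-\partial_u\Gamma(u,0)\|\le Ck^4\|w\|.$$
So $w\mapsto w-A_u^{-1}\Gamma(u,w)$ maps the ball of radius $k^{-5}$ into itself and contracts it by a factor of at most $1/2$. Its fixed point $w_u$ solves $\Gamma(u,w_u)=0$, and $\|w_u\|\le2\|\Gamma(u,0)\|$ is negligible. By the implicit function theorem, $w_u$ is continuously differentiable in $u$. Its derivative $-(D_w\Gamma)^{-1}\partial_u\Gamma$ is negligible as well.

*Step 4: the link.* The endpoints $b_i^\pm(u)=z_i^\pm\pm w_u(z_i^\pm)$ lie within a negligible distance of $z_i^\pm$. Their derivatives in $u$ are $\pm(1+o(1))l/2$, uniformly in $i$ and $u$. Hence the intervals $[b_i^-(u),b_i^+(u)]$ are disjoint and grow with $u$. Let $S_u$ be their union.

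Set $v_k=\alpha$ on $S_\alpha$, $v_k(b_i^\pm(u))=u$, and $v_k=1-\alpha$ off $S_{1-\alpha}$. This function has Lipschitz constant $(1+o(1))2/l=(1+o(1))\sqrt{2k}/\pi$. For $\alpha\le u<1-\alpha$ we have $\{v_k\le u\}=S_u$, and $\Gamma(u,w_u)=0$ reads
$$\mathbb E[P(Z)\mathbf 1\{v_k(Z)\le u\}]=u\,\mathbb EP(Z),\qquad\deg P\le k.$$
Taking $P=1$ gives the law of $v_k(Z)$, and the conditional moment identity follows. ∎

### 7.5 Proof of Lemma 3

Put $\Omega=\sqrt{2k}$, $f=(\phi-u)\gamma$ and $\Psi(z)=\int_{-\infty}^zf$. Then $|\Psi(z)|\le\Phi(-|z|)$. Integration by parts bounds the covariance in absolute value by $L\int|\Psi|$. It therefore suffices to show
$$\limsup\,\Omega\int|\Psi|\le\frac\pi2u_\infty(1-u_\infty)\tag{6}$$
along any sequence of admissible functions with $k\to\infty$ and $u\to u_\infty$.

*Step 1: an approximate spectral gap.* Write $f=f_1+f_2$ with $f_1=\gamma\,\Pi_k(\phi-u)$. For complex $\omega$ we have $|\hat f(\omega)|\le e^{(\mathrm{Im}\,\omega)^2/2}$. By Cauchy–Schwarz, $|\hat f_1(\omega)|\le e^{-2k+(\mathrm{Im}\,\omega)^2}\le1$ for $|\omega|\le\Omega$. Hence
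$$|\hat f_2(\omega)e^{\omega^2/4}|\le2e^{\Omega^2/4}\quad\text{on }|\omega|=\Omega.$$
The entire function $\hat f_2$ vanishes to order greater than $k$ at zero, so the Schwarz lemma applies. For real $\omega$ we also have $|\hat f_1(\omega)|\le e^{-2k}|\omega|$, because $\int f_1=0$. Thus, for real $|x|<1$,
$$|\hat f(\Omega x)|\le e^{-2k}\Omega|x|+2\big(|x|e^{(1-x^2)/2}\big)^k.$$
The base of the last power is less than one.

Let $\Psi_z(s)=\Omega\Psi(z+s/\Omega)$. Its Fourier transform has modulus $\Omega|\hat f(\Omega x)|/|x|$. So every Schwartz function $W$ with $\hat W$ compactly supported in $(-1,1)$ satisfies, for large $k$,
$$\sup_z\Big|\int\Psi_zW\Big|\le e^{-c_Wk}.\tag{7}$$

*Step 2: domination.* Take such a $W$ with $\int W=1$. Since $|\Psi_z'(s)|\le\gamma(z+s/\Omega)$,
$$\Omega|\Psi(z)|\le e^{-c_Wk}+\int|sW(s)|\sup_{|s'|\le|s|}\gamma(z+s')\,ds\le e^{-c_Wk}+\frac C{1+z^2}.$$
Use this bound for $|z|\le k$, and use $|\Psi(z)|\le\Phi(-|z|)$ for $|z|>k$. We obtain $\Omega|\Psi(z)|\le C/(1+z^2)$ for all $z$.

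*Step 3: the local limit.* Fix $z$. The functions $\Psi_z$ are uniformly bounded and uniformly Lipschitz. Every subsequence therefore has a further subsequence that converges locally uniformly to a bounded function $\Psi_\infty$, with
$$-u_\infty\gamma(z)\le\Psi_\infty'\le(1-u_\infty)\gamma(z).$$
By (7), its spectrum avoids $(-1,1)$. It then has a bounded primitive $F$ with the same gap, obtained by convolving with an integrable kernel whose transform is $1/(\mathrm ix)$ for $|x|\ge1/2$.

Put $\kappa=u_\infty(1-u_\infty)\gamma(z)$. By (P2), the integral of $|\Psi_\infty|$ over any interval of constant sign is at most $\pi^2\kappa/2$. If that interval has length $l$ and $\Psi_\infty$ vanishes at both ends, the slope bounds also give $\kappa l^2/2$. The geometric mean of these two bounds is $\pi\kappa l/2$.

Now sum over the sign intervals in $[0,T]$. At most two of them lack a zero at an end, so
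$$\frac1T\int_0^T|\Psi_\infty|\le\frac{\pi\kappa}2+\frac{\pi^2\kappa}T.$$
Finally,
$$\Omega\int|\Psi|=\int\frac1T\int_0^T|\Psi_z(s)|\,ds\,dz.$$
Step 2 justifies the reverse Fatou lemma. Applying it and letting $T\to\infty$ proves (6). ∎

### 7.6 Proof of Theorem 1(i) and (iii)

Let $k=\lceil2(1+\varepsilon)\log n/\log d\rceil$. Since $(1-\varepsilon)\sqrt{1+\varepsilon}<1$, we can fix $\beta>a_G$ and $\varepsilon'>0$ such that
$$\delta_n\beta(1+2\varepsilon')\sqrt k\le L\tag{8}$$
for large $n$. Apply Lemma 1 with the Gaussian profile.

Let $\mathsf Y_1,\dots,\mathsf Y_N$ be a basis of the spherical harmonics of degree $k$ on $S^{d-1}$, orthonormal for the uniform probability measure. Multilinear monomials are harmonic, so $N\ge(d/k)^k\ge n^{2+2\varepsilon-o(1)}$. For $a\sim N(0,I_N)$, put
$$\xi_a(x)=N^{-1/2}\sum_ja_j\mathsf Y_j(x/|x|).$$
Since $\sum_j\mathsf Y_j^2=N$, each $\xi_a(x)$ is standard normal. Let $v_a(x)$ be $\Phi(\xi_a(x))$ clipped to $[\alpha,1-\alpha]$. It has the law of $V$.

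*Step 1: the mixture is close to the alternative.* Put
$$F(v,v')=\mathbb E_{P_n}[(\ell(v,O)-1)(\ell(v',O)-1)],\qquad W(a,a')=\mathbb E_XF(v_a(X),v_{a'}(X)).$$
For fixed $a'$, the variable $W$ has mean zero because $\mathbb E\ell(V,o)=1$. It is $CN^{-1/2}$-Lipschitz in $a$ because $\|\xi_a-\xi_{\tilde a}\|=N^{-1/2}|a-\tilde a|$. With $a'$ an independent copy of $a$, (P3) gives
$$1+\chi^2\big(\mathbb E_aQ_{v_a}^{\otimes n},P_n^{\otimes n}\big)=\mathbb E(1+W)^n\le\mathbb Ee^{nW}\le e^{Cn^2/N}\to1.$$
Thus the total variation distance tends to zero.

*Step 2: enforcing the Lipschitz bound.* On each great circle, $\xi_a$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its spherical gradient and Hessian have norms at most $k\|\xi_a\|_\infty$ and $k^2\|\xi_a\|_\infty$.

Consequently $\|\xi_a\|_\infty$ is at most twice the maximum over a $1/(2k)$-net, which can be taken to have at most $(Ck)^d$ points. A union bound shows that the event $E=\{\|\xi_a\|_\infty\le C\sqrt{d\log k}\}$ has probability at least $1-e^{-d}$. On $E$, at all points with $|x|\ge\sqrt d/3$, the Euclidean Hessian has operator norm at most
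$$3k^2\|\xi_a\|_\infty/|x|^2\le Ck^2\sqrt{(\log k)/d}=o(1).$$

For fixed $x$, the gradient $\nabla\xi_a(x)$ is an isotropic Gaussian vector in $x^\perp$ with expected squared norm $k(k+d-2)/|x|^2$. Define
$$S_a=\{x:|x|\ge\sqrt d/2,\ |\nabla\xi_a(x)|\le(1+\varepsilon')\sqrt k\}.$$
Chi-square concentration gives $\mathbb E_a\mathbb P(X\notin S_a)\le e^{-cd}$.

On $E$, the function $\Phi^{-1}(v_a)$ is $(1+2\varepsilon')\sqrt k$-Lipschitz on $S_a$. For points at distance at most one, this follows from the gradient and Hessian bounds. For points further apart, it holds because $\Phi^{-1}(v_a)$ is bounded by a constant.

Extend this function from $S_a$ to $\mathbb R^d$ with the same Lipschitz constant, and clip again. We obtain a function $\tilde v_a$ that equals $v_a$ on $S_a$, and $Q_{\tilde v_a}\in\mathcal N$ by (8). Therefore
$$\mathbb E_{Q_{v_a}}\psi_n\le\sup_{Q\in\mathcal N}\mathbb E_Q\psi_n+n\,\mathbb P(X\notin S_a)+\mathbf 1_{E^c}.$$
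Average over $a$, and use $ne^{-cd}\to0$ together with Step 1. This proves (i).

For (iii), take a sharp design in which $\nu$ has the logistic CDF $F_0$. Let $\lambda=\omega\circ\Phi^{-1}\circ F_0$, where $\omega$ is smooth, odd, nondecreasing and eventually constant, with $|\omega(z)|\le|z|$. Then $|\mathbb E[\lambda\mathbf 1_A]|\le I(\mathbb P(A))$ for the Gaussian profile, so $a_G\le1$. Taking $\omega(z)=z$ on a long interval makes $\sigma$ as close to one as we wish. Now apply (i) with $\varepsilon/2$ in place of $\varepsilon$. ∎

### 7.7 Proof of Theorem 2(i) and Corollary 1

Let $k=\lceil2(1+\varepsilon)\log n/\log d\rceil$. Fix $\beta>a_U$ with $\beta(1-\varepsilon)\sqrt{1+\varepsilon}<a_U$. Apply Lemma 1 with the uniform profile and $v(x)=v_k(\theta'x)$, where $v_k$ comes from Lemma 2. Call the resulting model $Q_\theta$. Its link has Lipschitz constant at most
$$(1+o(1))\,2\delta_n\beta\sqrt{2k}/\pi\le L,$$
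so $Q_\theta\in\mathcal N_{\rm ind}$.

Put $\Delta_\theta=dQ_\theta/dP_n-1$. For fixed $o$, the function $z\mapsto\ell(v_k(z),o)-1$ is bounded and orthogonal to all polynomials of degree at most $k$. Under $P_n$, $X$ is independent of $O$. The normalized Hermite polynomials satisfy $\mathbb E[h_i(\theta'X)h_j(\tilde\theta'X)]=\mathbf 1\{i=j\}(\theta'\tilde\theta)^j$. Expanding in them gives
$$|\mathbb E_{P_n}[\Delta_\theta\Delta_{\tilde\theta}]|\le C|\theta'\tilde\theta|^k.\tag{9}$$

Let $\theta,\tilde\theta$ be independent and uniform on the sphere. Then $\mathbb E|\theta'\tilde\theta|^j\le(j/d)^{j/2}$ for $j\ge2$. With $m=\lfloor d^{\varepsilon/4}\rfloor$, define
$$\kappa_n=Cn(km/d)^{k/2}\le n^{1-(1+\varepsilon)(1-\varepsilon/4)+o(1)}\le n^{-\varepsilon/2+o(1)}.$$

*(a)* The likelihood ratio of the mixture $\mathbb E_\theta Q_\theta^{\otimes n}$ is
$$\sum_{S\subset\{1,\dots,n\}}\mathbb E_\theta\prod_{i\in S}\Delta_{\theta,i},$$
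where $\Delta_{\theta,i}$ is evaluated at observation $i$. These terms are mutually orthogonal under $P_n$, and those with $|S|>m$ are orthogonal to $T$. By Cauchy–Schwarz and (9),
$$|\mathbb E_\theta\mathbb E_{Q_\theta}T-\mathbb E_{P_n}T|^2\le\mathrm{Var}_{P_n}(T)\sum_{j=1}^m\binom njC^j\,\mathbb E|\theta'\tilde\theta|^{kj}\le\mathrm{Var}_{P_n}(T)\sum_{j=1}^m\kappa_n^j.$$
The last sum is at most $n^{-2\varepsilon/5}$ for large $n$. For some $\theta$, $\mathbb E_{Q_\theta}T$ is at least its average, which proves (a).

*(b)* Fix $f$ with $|f|\le1$. Suppose that $\Theta=\{\theta:\mathbb E_{P_n}[f\Delta_\theta]>n^{-1/2}\}$ has probability $w>0$. By Cauchy–Schwarz, (9) and Hölder's inequality,
$$n^{-1}\le C\,\mathbb E\big[|\theta'\tilde\theta|^k\mid\theta,\tilde\theta\in\Theta\big]\le Cw^{-2/m}(km/d)^{k/2}.$$
Hence $w\le\kappa_n^{m/2}$. The union of these sets over all $\pm f$ has probability at most $2e^{m+1}\kappa_n^{m/2}\to0$. Any $\theta$ outside the union proves (b).

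For Corollary 1, let $S=\|\hat U_n-\Gamma_n\|^2/\|\Gamma_n\|^2$. It is a $U$-statistic of order at most $d^{\varepsilon/4}$ with $\mathbb E_{P_n}S^2\to0$. Applying (a) to $-S$ gives null models $Q_n$ with $\mathbb E_{Q_n}S\to0$. The test rejects whenever $S<1/4$, so its rejection probability under $Q_n$ tends to one. ∎

### 7.8 Proof of Theorems 1(ii) and 2(ii)

Take $k$, $K_n$ and $h$ as in Section 3.3. Define
$$\mu=\mathbb E[\mathbf 1_{\mathcal C}\{H(Y_1-\tau_0)-H(Y_0)\}],\qquad\mathcal E=\sum_{\zeta\in\mathcal Z}\|\Pi_k(\phi_\zeta-u_\zeta)\|^2.$$
Under $P_n$, we have $\mathcal E=0$ and
$$\mu=\delta_n\{\mathbb E[\mathbf 1_{\mathcal C}\lambda\chi]+o(1)\}\ge(1+7\varepsilon/8-o(1))\rho_n^*.\tag{10}$$

*Step 1: a moment inequality under the null.* Put $\tilde\tau=\tau-\tau_0$. By A2, $|\tilde\tau|\le3\sqrt M$ for large $n$. The jump of $Y-D\tau_0$ is $\phi_0=\Delta_p\tilde\tau$, and the jump of $-(1-D)f(Y)$ is $\phi_f=\mathbb E[\mathbf 1_{\mathcal C}f(Y_0)\mid X]$. Since $H'=\chi$ is Lipschitz,
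$$|\mu-\mathbb E[\tilde\tau\phi_\chi]|\le C\,\mathbb E[\Delta_p\tilde\tau^2]=C\,\mathbb E[\tilde\tau\phi_0].\tag{11}$$

We claim that, uniformly over the null class,
$$\mu-K_n\mathcal E\le(1+\varepsilon/2+o(1))\rho_n^*.\tag{12}$$
If $\mathcal E>e^{-4k}M^{-2}$, then $K_n\mathcal E>M$, while $|\mu|\le C\sqrt M$. So (12) holds in this case. Assume from now on that $\mathcal E\le e^{-4k}M^{-2}$.

The Hermite expansion gives $\|\tau-\Pi_k\tau\|^2\le\mathbb E|\nabla\tau|^2/k\le L^2/k$. Thus, for any $\phi$,
$$|\mathbb E[\tilde\tau\phi]|\le3\sqrt M\,\|\Pi_k\phi\|+Lk^{-1/2}\|\phi\|.\tag{13}$$
Apply this to $\phi_0$, and use $\|\phi_0\|^2\le\mathbb E[\tilde\tau\phi_0]$. Solving the resulting quadratic inequality gives $\mathbb E[\tilde\tau\phi_0]=O(1/k)$. By (11),
$$\mu=\mathbb E[\tilde\tau\phi_\chi]+O(1/k).$$

For $\mathcal N$, we have $\|\Pi_k\phi_\chi\|\le\sqrt{\mathcal E}$ and $\|\phi_\chi\|^2\le\mathbb E\phi_{\chi^2}\le1+\sqrt{\mathcal E}$. Then (13) gives
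$$\mu\le(1+o(1))\frac L{\sqrt k}.$$

For $\mathcal N_{\rm ind}$, put $Z=\theta'X$. The functions $\mathbb E[\phi_{\chi_\pm}\mid Z]$ take values in $[0,1]$ and have means within $\sqrt{\mathcal E}$ of $u_\pm$. They satisfy the hypothesis of Lemma 3, because polynomials in $Z$ are polynomials in $X$. Also $|\mathbb E\tilde\tau\,\mathbb E\phi_\chi|\le Ce^{-2k}$. Lemma 3 and the normalization of $\chi$ now give
$$\mu\le(1+o(1))\frac{\pi L}{2\sqrt{2k}}.$$

In both cases the bound equals $(1+o(1))\sqrt{2/(2-\varepsilon)}\,\rho_n^*$. Since $\sqrt{2/(2-\varepsilon)}\le1+\varepsilon/2$, this proves (12).

*Step 2: bias and variance.* By (1), under the null and under $P_n$,
$$\big|\mathbb ET_n-\{\mu-K_n\mathcal E-(1+3\varepsilon/4)\rho_n^*\}\big|\le CK_nM^2\sqrt h\le Ce^{-4k}=o(\rho_n).$$
Together with (10) and (12), this gives $\mathbb E_{P_n}T_n\ge c\rho_n$ and $\sup_Q\mathbb E_QT_n\le-c\rho_n$.

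By (1), the conditional second moments of $\zeta_*^h$ and of each $\zeta^h-u_\zeta$ are $n^{o(1)}$. So is $K_n$. In addition,
$$\mathbb E\,\Pi_k(X_1,X_2)^2=\binom{d+k}k\le(d+1)^k\le n^{2-\varepsilon+o(1)}.$$
The variance formula for second-order $U$-statistics therefore yields
$$\mathrm{Var}(T_n)\le n^{o(1)}\big\{n^{-1}+n^{-2}(d+1)^k\big\}\le n^{-\varepsilon+o(1)}=o(\rho_n^2).$$
This holds uniformly over the null class and under $P_n$. Hence $T_n$ separates, and Chebyshev's inequality gives the claims about the test. ∎

### 7.9 Proof of Theorem 3

Take $\chi=\lambda/\sigma$, $\mathcal F=\{\chi\}$ and $h=n^{-1/2}$. Define
$$\mathcal S=\max_{\zeta\in\mathcal Z}\sup_{\theta,z}|\mathbb E[\phi_\zeta(X)\mathbf 1\{\theta'X>z\}]|.$$
Let $\hat{\mathcal S}$ be its sample version, with $\zeta^h$ in place of $\phi_\zeta$, and let $\hat\mu=n^{-1}\sum_i\zeta^h_{*i}$. By (1) and (P4),
$$\mathbb E|\hat{\mathcal S}-\mathcal S|+\mathbb E|\hat\mu-\mu|\le n^{-1/4+o(1)},\tag{14}$$
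uniformly over $\mathcal N_{\rm ind}$ and under $P_n$.

Under the null, with $Z=\theta'X$,
$$\tilde\tau=G(0)-\tau_0+\int_0^\infty G'(z)\mathbf 1\{Z>z\}\,dz-\int_0^\infty G'(-z)\mathbf 1\{-Z>z\}\,dz.$$
Multiply by $\phi_\zeta$ and take expectations. Use the bound $\mathcal S$ for $z\le M$ and the Gaussian tail for $z>M$. This gives $|\mathbb E[\tilde\tau\phi_\zeta]|\le CM\mathcal S+1/n$ for both $\zeta\in\mathcal Z$. By (11),
$$|\mu|\le C(M\mathcal S+1/n).$$

Under $P_n$, by contrast, $\mathcal S=0$ and $\mu=(1+o(1))\delta_n\sigma\ge cn^{-1/5}$. Reject when $\hat\mu-M^2\hat{\mathcal S}>n^{-2/9}$. Since $1/5<2/9<1/4$, (14) and Markov's inequality show that both error probabilities tend to zero. ∎
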